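\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}[2]{[\![#1,#2]\!]}
\newcommand{\mgo}{\mathsf{go}}
\newcommand{\mstop}{\mathsf{stop}}
\newcommand{\midle}{\mathsf{idle}}
\newcommand{\rd}{\mathsf{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
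\DeclareMathOperator{\pen}{pen}

\title[The number of measure flows in correlated solutions]{The number of measure flows in correlated solutions of mean field games with progressive strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many flows of measures a correlated solution of a finite mean field game needs in order to reach a given cost, when recommendations are restricted strategies and deviations are progressive. Consider games with two actions, at most $S$ states, horizon $T$, positive transition probabilities that do not depend on the population, and normalized Lipschitz costs. For $S\ge 40$, $T\ge 20$ and accuracy $0\le\varepsilon\le (ST)^{-22}$, the worst-case number is $2^{\Theta(ST\min\{T,\log(1/\varepsilon)\})}$. For exact solutions this is $2^{\Theta(ST^2)}$, whereas $2^{O(ST)}$ flows suffice against restricted deviations. For $N\ge (ST)^{110}$, we deduce a lower bound on the entropy of the lottery of any $N$-player mediator who recommends restricted strategies.
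\end{abstract}

\maketitle

\noindent\textbf{Keywords}: correlated equilibrium, mean field game, progressive strategies, support size, entropy.

\smallskip
\noindent\textbf{2020 AMS subject classifications}: 91A16, 91A15, 91A06.

\section{Introduction}

Starting from the work of Bonesini, Campi and Fischer \cite{BCF}, we ask how large a lottery a mediator has to run in a finite mean field game when the players can deviate by progressive strategies.

Mean field games (MFGs) go back to \cite{HMC,LL}. They describe a large symmetric population through one representative player and a flow of measures. Correlated equilibria, due to Aumann \cite{Aumann}, add a mediator who draws a strategy profile at random and tells each player her own part of it. Campi and Fischer \cite{CF} brought the two notions together in discrete time and space. A \emph{correlated solution} is a joint law of a recommendation and a random flow of measures. In \cite{CF}, both recommendations and deviations are \emph{restricted}, that is, they are functions of the date and of the player's current state. Learning in this setting is studied in \cite{Muller}. Coarse correlated solutions in continuous time, and the choice of a best one, are the subject of \cite{CCF,CCT}.

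In \cite{BCF} the recommendations remain restricted, but a deviating player may use the past of her state and of the flow. The main theorem there turns a correlated solution into approximate $N$-player correlated equilibria: the mediator draws a flow and then, given the flow, draws the recommendations independently. One of its hypotheses, called \textbf{(R1)}, is that the solution has finitely many flows. The example in \cite{BCF} has four. One may hope that a moderate number of flows, or at least a lottery of moderate entropy, is always enough to obtain the gains from mediation. We find out how far this is true.

For static games, small lotteries are enough. Germano and Lugosi \cite{GL} bound the support of some correlated equilibrium by counting incentive constraints, and sampling gives much smaller approximate equilibria \cite{BBP}. The result closest to our question is due to Rudov, Sandomirskiy and Yariv \cite{RSY}. They show that an extreme symmetric correlated equilibrium of a symmetric game with many players and $s$ strategies is close to a mixture of at most $s(s-1)+1$ i.i.d.\ laws. The same count applies to the solutions of \cite{CF}. With $S$ states, two actions and horizon $T$, a recommendation consists of $ST$ bits, and a lottery of about $2ST$ bits suffices (Remark~\ref{RemRestricted}). As for lower bounds, equilibria of finitely repeated games can require entropy linear in the number of stages \cite{HNU}. The works \cite{FGK,ADFGSZ} show, for other classes of games, that sparse equilibria are hard to compute. Our question is whether sparse solutions of low cost exist at all. We know of no earlier bound on the number of flows for the solutions of \cite{BCF}.

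Call a game \emph{normalized} if it satisfies the standing assumptions of \cite{BCF}, has two actions, has transitions that do not depend on the measure, and has costs that are bounded by one and $1$-Lipschitz in the measure. We prove the following.

\begin{itemize}
\item[-] Under the standing assumptions of \cite{BCF}, condition \textbf{(R1)} excludes no value of the cost. Every correlated solution can be replaced by one of equal cost with finitely many flows, at most $2^{3ST^2}$ of them if there are two actions (Theorem~\ref{ThmFinite}).

\item[-] The order of this exponent cannot be improved. Let $S\ge40$, $T\ge20$ and $0\le\varepsilon\le(ST)^{-22}$. We construct a normalized game with at most $S$ states which has a correlated solution of cost at most $1/10$ that satisfies all hypotheses of \cite{BCF}. In this game, the flow of every $\varepsilon$-approximate solution of cost at most $1/2$ has entropy at least
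\[
10^{-5}\,ST\min\{T,\log_2(1/\varepsilon)\}
\]
bits. For normalized games this order is optimal jointly in $S$, $T$ and $\varepsilon$ (Theorem~\ref{ThmMain}).

\item[-] For $N\ge(ST)^{110}$, a bound of order $ST\min\{T,\log N\}$ holds in a suitable $N$-player game. It applies to every $N^{-1/4}$-correlated equilibrium of average cost at most $2/5$ with restricted recommendations, symmetric or not (Theorem~\ref{ThmN}).
\end{itemize}

Thus, with forty states and two actions, the passage from restricted to progressive deviations raises the number of random bits from $O(T)$ to order $T^2$. Moreover, for accuracies between $2^{-T}$ and $(ST)^{-22}$, putting a grid on the whole space of flows is optimal up to a constant factor in the exponent. We have made no attempt to optimize the numerical constants.

The example rests on the two features that define the model of \cite{BCF}. The whole recommendation is handed over at time zero, so its last entries act as a private signal, which we call the label. The flow is observed, so incentive constraints hold for every label after every history. We use these constraints to force the mediator to announce a uniformly random point of the label space. The test of uniformity involves the label only on an event of small probability. Outside that event nothing is learned about the label, and the same label can be used for a number of tests proportional to $T$.

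Some ingredients are borrowed. The upper bound adapts the martingale version of Tchakaloff's theorem by Beiglb\"ock and Nutz \cite{BN}. The example uses a Gray code, and it hides public information from single players by random signs, as in secret sharing. Its chain of intermediate levels is a hybrid argument of the kind familiar from cryptography \cite{GM}.

Sections~\ref{SectNotation} and~\ref{SectMFG} fix the notation and the notions of solution. Section~\ref{SectFinite} contains the upper bounds. In Section~\ref{SectBetting} we turn a system of bets into a mean field game, and in Section~\ref{SectExample} we choose the bets and prove the main theorem. Section~\ref{SectN} deals with the $N$-player game. A lemma on finite trees is proved in Appendix~\ref{SectAppendix}.

\section{Preliminaries and notation}\label{SectNotation}

We write $\ii{a}{b}$ for $\{a,\dots,b\}$. For a sequence $y$ indexed by time, $y^{(t)}$ is its part with indices at most $t$. Logarithms are to base two, and $\log(1/0)=+\infty$. The Shannon entropy of a random variable $Y$ is $\Ent(Y)$, set to $+\infty$ if $Y$ is not discrete. On the set $\Pm(E)$ of laws on a finite set $E$ we use the total variation distance $\dist(m,m')=\frac12\|m-m'\|_1$.

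A game is given by a horizon $T$, finite sets $\X$ of states and $\Gamma$ of actions, an initial law $\mathfrak m_0\in\Pm(\X)$, a system function $\Psi(t,x,m,a,z)$ with values in $\X$, a running cost $f(t,x,m,a)$ and a terminal cost $F(x,m)$. Here $m\in\Pm(\X)$, and $z\in[0,1]$ is a noise variable with uniform law $\nu$. The transition probabilities are
\[
p_t(x'\,|\,x,m,a):=\nu\{z:\Psi(t,x,m,a,z)=x'\}.
\]
The standing assumptions of \cite{BCF} are the following.
\begin{itemize}
\item[\textbf{(A1)}] All transition probabilities are positive.
\item[\textbf{(A2)}] The quantity $\nu\{z:\Psi(t,x,m,a,z)\ne\Psi(t,x,m',a,z)\}$ tends to zero uniformly as $\dist(m,m')\to0$. Moreover, $\Psi(t,\cdot)$ is $\tau\otimes\nu$-almost everywhere continuous for every law $\tau$ on $\X\times\Pm(\X)\times\Gamma$.
\item[\textbf{(A3)}] The functions $f$ and $F$ are Lipschitz.
\end{itemize}
A game is \emph{normalized} if it satisfies \textbf{(A1)}--\textbf{(A3)}, $|\Gamma|=2$, $\Psi$ does not depend on $m$, and $f,F$ take values in $[-1,1]$ and are $1$-Lipschitz in $m$ for $\dist$.

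The set of restricted strategies is $\Rs:=\{\varphi:\ii{0}{T-1}\times\X\to\Gamma\}$, so $|\Rs|=|\Gamma|^{|\X|T}$. A progressive strategy is a family of Borel maps $\X^{t+1}\times\Pm(\X)^{t+1}\to\Gamma$, $t\in\ii{0}{T-1}$. A \emph{flow} is an element of $\Pm(\X)^{T+1}$.

\section{The mean field game}\label{SectMFG}

Let $\rho\in\Pm(\Rs\times\Pm(\X)^{T+1})$, with second marginal $\rho_2$. A \emph{modification} $w$ assigns a progressive strategy to each $\varphi\in\Rs$. The identity modification is denoted by $\iota$. Take $(\Phi,\mu)\sim\rho$, $X_0\sim\mathfrak m_0$ and $\xi_1,\dots,\xi_T\sim\nu$, all independent. The representative player who uses $w$ has actions and states
\[
u_t=w(\Phi)(t,X^{(t)},\mu^{(t)}),\qquad X_{t+1}=\Psi(t,X_t,\mu_t,u_t,\xi_{t+1}),
\]
and her cost is
\[
J(\rho,w):=\EE\Big[\sum_{t=0}^{T-1}f(t,X_t,\mu_t,u_t)+F(X_T,\mu_T)\Big].
\]
We call $J(\rho):=J(\rho,\iota)$ the \emph{cost} of $\rho$. The \emph{number of flows} of $\rho$ is the cardinality of the support of $\rho_2$. Its logarithm is at least $\Ent(\mu)$.

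\begin{definition}\label{DefSolution}
Let $\varepsilon\ge0$. The law $\rho$ is an \emph{$\varepsilon$-solution} if the following conditions hold.
\begin{itemize}
\item[\textbf{(Opt)}] $J(\rho)\le J(\rho,w)+\varepsilon$ for every modification $w$.
\item[\textbf{(Con)}] Under $\iota$, we have $\EE\big[\dist\big(\mu_t,\PP(X_t\in\cdot\,|\,\mu)\big)\big]\le\varepsilon$ for every $t\in\ii{0}{T}$.
\end{itemize}
A $0$-solution is called a \emph{correlated solution}.
\end{definition}

The case $\varepsilon=0$ is Definition~4.3 in \cite{BCF}. The approximation result, Theorem~6.2 in \cite{BCF}, requires two further properties of $\rho$.
\begin{itemize}
\item[\textbf{(R1)}] The number of flows is finite.
\item[\textbf{(R2)}] There are Borel maps $\alpha_t$ such that $\rho$ is the law of $(\Phi,\mu)$ with $\Phi(t,\cdot)=\alpha_t(Z,\mu^{(t+1)})$ for all $t$, where $Z\sim\nu$ is independent of $\mu\sim\rho_2$.
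\end{itemize}

\begin{remark}\label{RemRandom}
Condition \textbf{(Opt)} extends to modifications that also depend measurably on a random seed independent of $(\Phi,\mu,X_0,\xi)$. It is enough to condition on the seed.
\end{remark}

\begin{definition}
Let $\mathsf M(S,T,\varepsilon)$ be the least number $M$ with the following property. In every normalized game with at most $S$ states and horizon $T$, and for every correlated solution $\rho$, there is an $\varepsilon$-solution with at most $M$ flows and cost at most $J(\rho)+\varepsilon$.
\end{definition}

\section{Correlated solutions with finitely many flows}\label{SectFinite}

We give two upper bounds. The first one is for exact solutions and allows the dynamics to depend on the measure.

\begin{theorem}\label{ThmFinite}
Assume \textbf{\emph{(A1)}}--\textbf{\emph{(A3)}}, and let $\rho$ be a correlated solution. There is a correlated solution $\rho'$ with $J(\rho')=J(\rho)$ that has at most
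\[
\big(T\,|\Rs|\,|\X|\,|\Gamma|+2\big)^T
\]
flows. If $\rho$ satisfies \textbf{\emph{(R2)}}, then $\rho'$ can be chosen to satisfy \textbf{\emph{(R2)}} too.
\end{theorem}

\begin{proof}
Write $\rho(d\varphi,dm)=\sigma_m(d\varphi)\rho_2(dm)$. Under \textbf{(R2)}, take for $\sigma_m$ the law of $(\alpha_t(Z,m^{(t+1)}))_t$. We shall keep the kernel $\sigma$ and change only $\rho_2$, so \textbf{(R2)} is preserved.

Let $C^\varphi_t(x;m)$ be the expected cost from date $t$ onwards of a player who is in state $x$ and uses $\varphi\in\Rs$ against the deterministic flow $m$. Put
\[
A_t^\varphi(x,a;m):=f(t,x,m_t,a)+\sum_{x'}p_t(x'\,|\,x,m_t,a)\,C^\varphi_{t+1}(x';m)-C^\varphi_t(x;m).
\]
This is zero for $a=\varphi(t,x)$. Under a modification $w$, the probability that $(X_t,u_t)=(x,a)$ given $(\Phi,\mu)=(\varphi,m)$ depends on $m$ only through $m^{(t)}$. Call it $q^w_t(x,a\,|\,\varphi,m^{(t)})$. Conditioning on $(\Phi,\mu)$ and telescoping, we obtain
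\begin{equation}\label{EqDifference}
J(\rho,w)-J(\rho)=\sum_{t,\varphi,x,a}\EE\big[q^w_t(x,a\,|\,\varphi,\mu^{(t)})\,\sigma_\mu(\varphi)\,A^\varphi_t(x,a;\mu)\big].
\end{equation}
Let $\X_0$ be the support of $\mathfrak m_0$, and $\X_t:=\X$ for $t\ge1$. Then \textbf{(Opt)} with $\varepsilon=0$ is equivalent to
\begin{equation}\label{EqOneShot}
\EE\big[\sigma_\mu(\varphi)A^\varphi_t(x,a;\mu)\,\big|\,\mu^{(t)}\big]\ge0\quad\text{a.s., for all }t,\ \varphi,\ a\text{ and }x\in\X_t.
\end{equation}
Sufficiency is immediate from \eqref{EqDifference}. Suppose that \eqref{EqOneShot} fails for some $(t,\varphi,x,a)$ on a set of histories of positive probability. Let $w$ obey the recommendation, except that it plays $a$ at date $t$ when $\Phi=\varphi$, $X_t=x$ and $\mu^{(t)}$ lies in that set. Only one term of \eqref{EqDifference} remains. It is negative, because $x$ has positive conditional probability by \textbf{(A1)} and the choice of $\X_0$.

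Condition \textbf{(Con)} with $\varepsilon=0$ says that $\rho_2$ is concentrated on a Borel set $E$ that depends only on $\sigma$. Namely, $E$ consists of the flows $m$ such that, for every $t$, $m_t$ is the $\sigma_m$-average over $\varphi$ of the law at date $t$ of a player who uses $\varphi$ against $m$. All these flows start at $\mathfrak m_0$.

Now let $g(m)$ be the vector formed by all the numbers $\sigma_m(\varphi)A_t^\varphi(x,a;m)$ and by the number $\sum_{\varphi,x}\sigma_m(\varphi)\mathfrak m_0(x)C_0^\varphi(x;m)$, whose integral is the cost. It is bounded and Borel, and has $T|\Rs||\X||\Gamma|+1$ components. Lemma~\ref{LemTree} provides a law $\rho'_2$, on at most the stated number of points of $E$, that preserves \eqref{EqOneShot} and the integral of $g$. Take $\rho'(d\varphi,dm):=\sigma_m(d\varphi)\rho_2'(dm)$.
\end{proof}

\begin{remark}\label{RemRestricted}
If only restricted deviations are allowed, as in \cite{CF}, optimality amounts to the $|\Rs|^2$ unconditional inequalities
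\[
\EE\Big[\sigma_\mu(\varphi)\sum_x\mathfrak m_0(x)\big(C_0^{\psi}(x;\mu)-C_0^{\varphi}(x;\mu)\big)\Big]\ge0,\qquad\varphi,\psi\in\Rs.
\]
A single application of the fact recalled at the start of Appendix~\ref{SectAppendix} then reduces the number of flows to $|\Rs|^2+2$ without changing the cost. For two actions and $S$ states this is $2^{2ST}+2$.
\end{remark}

The second bound comes from rounding the flow.

\begin{proposition}\label{PropGrid}
For $0<\varepsilon\le1$, we have $\mathsf M(S,T,\varepsilon)\le(6ST/\varepsilon)^{ST}$.
\end{proposition}

\begin{proof}
Put $h:=\varepsilon/(2T+2)$. Choose a Borel map $\mathsf r$ that sends each $m\in\Pm(\X)$ to a law within distance $h$ of $m$ whose weights are multiples of $1/\lceil S/h\rceil$. It takes at most $(6ST/\varepsilon)^S$ values. Given a correlated solution $\rho$, let $\rho'$ be the law of $(\Phi,\mathsf r(\mu))$, where $\mathsf r$ is applied date by date. Since $\mu_0$ is deterministic, $\rho'$ has at most $(6ST/\varepsilon)^{ST}$ flows.

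A modification used against $\rho'$ can be used against $\rho$ by first rounding the observed flow. The states and actions are the same, so the two costs differ by at most $(T+1)h=\varepsilon/2$. This gives \textbf{(Opt)} and the bound on the cost. Finally, $\PP(X_t\in\cdot\,|\,\mathsf r(\mu))=\EE[\mu_t\,|\,\mathsf r(\mu)]$ is within distance $h$ of $\mathsf r(\mu_t)$, which gives \textbf{(Con)}.
\end{proof}

\section{The mean field game of a betting scheme}\label{SectBetting}

The lower bound is easier to describe in terms of a public process $Y$, private bits $B$, and bets on $Y$. In this section we introduce these objects and translate them into a normalized game. Throughout, $T\ge20$.

\subsection{The definition of a betting scheme}

Let $D,Q$ be positive integers and $\GG:=\{0,\frac1{2Q},\frac2{2Q},\dots,1\}^D$. The $D$ coordinates are called \emph{channels}.

\begin{definition}\label{DefScheme}
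A \emph{betting scheme} consists of the following data.
\begin{itemize}
\item[\textbf{i)}] Non-empty sets $\mathcal A_t\subset\GG\times\GG$, $t\in\ii{2}{T-1}$. A path $(y_1,\dots,y_{T-1})$ is \emph{admissible} if $(y_{t-1},y_t)\in\mathcal A_t$ for all these $t$.
\item[\textbf{ii)}] A set of \emph{bets} $(t,i,j,W)$. Each has a date $t\ge1$, a channel $i$, a delay $j\in\{0,1\}$ with $t+j\le T-1$, and a payoff $W:\GG\to[-1,1]$. A pair $(t,i)$ carries at most one bet. If it carries one, then $y_{t,i}=0$ for every admissible path $y$.
\end{itemize}
\end{definition}

\begin{definition}\label{DefPlay}
Let $\delta\ge0$. A \emph{$\delta$-play} of the scheme is a pair of processes $(Y_t,B_t)_{t=1}^{T-1}$, with $Y_t\in\GG$ and $B_t\in\{0,1\}^D$, such that:
\begin{itemize}
\item[\textbf{(P1)}] $\PP(Y\text{ is not admissible})\le\delta$;
\item[\textbf{(P2)}] $\EE\big|\EE[B_{t,i}\,|\,Y]-Y_{t,i}\big|\le\delta$ for all $t,i$;
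\item[\textbf{(P3)}] $\EE\big[\psi(B,Y^{(t-1)})\,W(Y_{t+j})\big]\le\delta$ for every bet $(t,i,j,W)$ and every function $\psi$ with values in $\{0,1\}$.
\end{itemize}
\end{definition}

One should think of $B$ as the recommendation, and of $Y_{t,i}$ as the fraction of the players in channel $i$ who take action $1$ at date $t$. In \textbf{(P3)} the bettor sees the past of $Y$ and the whole of $B$, including its future entries.

\subsection{The game associated with a betting scheme}

\begin{proposition}\label{PropGame}
For every betting scheme there is a normalized game with $8D$ states and horizon $T$ that has the following properties.
\begin{itemize}
\item[\textbf{i)}] Suppose the scheme has a $0$-play in which the bits $B_{t,i}$ are conditionally independent given $Y$. Then the game has a correlated solution of cost at most $1/10$ that satisfies \textbf{\emph{(R1)}} and \textbf{\emph{(R2)}}.
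\item[\textbf{ii)}] Let $\rho$ be an $\varepsilon$-solution of cost at most $1/2$, with flow $\mu$. Then the scheme has a $\delta$-play $(Y,B)$ with $\delta=10^5D^2Q^2T\varepsilon$ and $\Ent(Y)\le4\Ent(\mu)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the game.} Set
\[
\eta:=\frac1{2T},\qquad\kappa:=\frac1{50DQT},\qquad\Gamma:=\{0,1\},\qquad\X:=\ii{1}{D}\times\{0,1\}^3.
\]
A state $x=(i,b,a',a)$ consists of a channel, an entry bit, and a record of the last two actions. The law $\mathfrak m_0$ is uniform. If the noise $\xi_{t+1}$ falls in $[0,\eta)$, there is a \emph{reset}: this interval is cut into $8D$ equal pieces, and the piece containing $\xi_{t+1}$ gives the new state. Otherwise, action $u$ leads to $(i,u,a,u)$ if $t=0$, and to $(i,b,a,u)$ if $t\ge1$. Assumptions \textbf{(A1)} and \textbf{(A2)} hold. The player's channel $I_t$ is uniform and depends only on $X_0$ and the noise.

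For $m\in\Pm(\X)$, let $e(m):=m(b=1)$, and define $\rd(m),\rd'(m)\in\mathbb R^D$ by
\[
\rd_i(m):=\frac12+\frac{D\,m(\text{channel }i,\ a=1)-\frac12}{1-\eta},\qquad
\rd'_i(m):=\frac12+\frac{D\,m(\text{channel }i,\ a'=1)-\frac12}{(1-\eta)^2}.
\]
Both maps are $2D$-Lipschitz for the supremum norm $|\cdot|$. For $t\in\ii{3}{T}$, let $\pen_t(m)$ be the minimum of $1$ and the distance, in this norm, from $(\rd'(m),\rd(m))$ to $\mathcal A_{t-1}$. Put $\pen_t:=0$ for $t\le2$.

Each payoff is $4Q$-Lipschitz on $\GG$. We extend it to a $4Q$-Lipschitz function $\mathbb R^D\to[-1,1]$. Let $W^j_{t,i}$ be the payoff of the bet with date $t$, channel $i$ and delay $j$, and zero if there is no such bet. The cost at date $t\in\ii{0}{T}$ is
\begin{equation}\label{EqCosts}
c_t(x,m):=\one_{\{t=1\}}\big(1-e(m)\big)+\kappa\Big[b\,\pen_t(m)-a\,W^0_{t-1,i}(\rd(m))-a'\,W^1_{t-2,i}(\rd(m))\Big].
\end{equation}
That is, $f(t,x,m,u):=c_t(x,m)$ and $F:=c_T$. The bracket vanishes for $t\le1$, is bounded by $3$, and is $18DQ$-Lipschitz in $m$. Hence the game is normalized. The brackets contribute at most $3T\kappa\le1/16$ in absolute value to the total cost.

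A bit of the state that was written by a reset does not depend on the player's actions. Resets after date $t$ are independent of $(u_t,I_t,\mu)$. Therefore, for every $\rho$ and every possibly randomized modification $w$,
\begin{equation}\label{EqCostFormula}
\begin{split}
J(\rho,w)=\mathrm{const}(\rho)&+\kappa\,\EE\Big[u_0\sum_t(1-\eta)^t\pen_t(\mu_t)\Big]\\
&-\kappa\sum_{(t,i,j,W)}(1-\eta)^{1+j}\,\EE\big[\one_{\{I_t=i\}}\,u_t\,W(\rd(\mu_{t+1+j}))\big].
\end{split}
\end{equation}
The last sum is over all bets, and $\mathrm{const}(\rho)$ does not depend on $w$. All powers of $1-\eta$ in \eqref{EqCostFormula} are at least $1/2$.

For the obedient player, put $\bar\mu_t:=\PP(X_t\in\cdot\,|\,\mu)$ and $\bar y_{t,i}:=\PP(u_t=1\,|\,\mu,I_t=i)$. The dynamics give, whenever the dates do not exceed $T$,
\begin{equation}\label{EqReading}
\rd(\bar\mu_{t+1})=\bar y_t,\qquad\rd'(\bar\mu_{t+2})=\bar y_t.
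\end{equation}

\emph{Step 2: proof of} \textbf{i)}. We may realize the play with $B_{t,i}=\one_{\{Z_{t,i}<Y_{t,i}\}}$, where the $Z_{t,i}$ are independent uniform variables, independent of $Y$, all obtained from a single $Z\sim\nu$. Define
\[
\Phi(0,x):=1,\qquad\Phi\big(t,(i,b,a',a)\big):=B_{t,i}\quad(t\ge1),\qquad\mu_t:=\PP(X_t\in\cdot\,|\,Y),
\]
where $X$ is the obedient state process. Let $\rho^*$ be the law of $(\Phi,\mu)$. The measure $\mu_t$ is a function of $Y^{(t-1)}$. As in \eqref{EqReading}, $\rd(\mu_{t+1})=Y_t$ and $\rd'(\mu_{t+2})=Y_t$. So $\mu^{(t)}$ and $Y^{(t-1)}$ generate the same $\sigma$-algebra. Conditions \textbf{(Con)}, \textbf{(R1)} and \textbf{(R2)} follow.

Since $Y$ is admissible, all penalties vanish. The obedient player never bets, so her cost is $\mathrm{const}(\rho^*)$. Under any modification, once $X_0$ and the noise are fixed, $\one_{\{I_t=i\}}u_t$ is a function of $(B,Y^{(t-1)})$. By \textbf{(P3)}, each expectation in the last sum of \eqref{EqCostFormula} is at most zero. This proves \textbf{(Opt)}. Finally $e(\mu_1)=1-\eta/2$, so $J(\rho^*)\le\eta/2+1/16\le1/10$.

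\emph{Step 3: the flow of a cheap solution is nearly admissible.} Let $\rho$ be as in \textbf{ii)}. Put $d_t:=\dist(\mu_t,\bar\mu_t)$, so that $\EE[d_t]\le\varepsilon$. The bound on the cost gives $\EE[e(\mu_1)]\ge7/16$. Hence the event
\[
G:=\{e(\mu_1)\ge1/4\}
\]
has probability at least $1/4$.

Let $q_{t,i}(\varphi)$ be the probability that a player who uses $\varphi$ takes action $1$ at date $t$, given $I_t=i$. It does not depend on the flow. With an independent seed, draw bits $B_{t,i}$ that equal $1$ with probability $q_{t,i}(\Phi)$. Then $\EE[B_{t,i}\,|\,\mu]=\bar y_{t,i}$. Consider the randomized modification
\begin{equation}\label{EqBaseline}
u_0=\Phi(0,X_0),\qquad u_t=B_{t,I_t}\quad(t\ge1).
\end{equation}
It has the same values of $\EE[\one_{\{I_t=i\}}u_t\,|\,\Phi,\mu]$ as $\iota$. By \eqref{EqCostFormula}, its cost is $J(\rho)$.

Change \eqref{EqBaseline} by playing $u_0=0$. With $\bar u:=\EE[\Phi(0,X_0)\,|\,\mu]$, Remark~\ref{RemRandom} and \eqref{EqCostFormula} yield
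\[
\EE\Big[\bar u\sum_t\pen_t(\mu_t)\Big]\le\frac{2\varepsilon}{\kappa}.
\]
On $G$ we have $1/4\le e(\bar\mu_1)+d_1\le\bar u+\eta/2+d_1$, so $\one_G\le8(\bar u+d_1)$. Define
\[
\Delta:=4Q\sum_{t=1}^T\big(\pen_t(\mu_t)+2Dd_t\big).
\]
As the sum of the penalties is at most $T$, we get
\begin{equation}\label{EqDelta}
\EE[\one_G\Delta]\le4Q\Big(\frac{16\varepsilon}{\kappa}+8T\varepsilon+2DT\varepsilon\Big)\le\frac{68Q\varepsilon}{\kappa}.
\end{equation}

Let $Y_t$ be the point of $\GG$ nearest to $\rd(\mu_{t+1})$, with a fixed rule for ties. Suppose that $\Delta<1$, and let $t\in\ii{2}{T-1}$. Some $(v',v)\in\mathcal A_t$ is at distance $\pen_{t+1}(\mu_{t+1})$ from $(\rd'(\mu_{t+1}),\rd(\mu_{t+1}))$. By \eqref{EqReading} and the Lipschitz bounds, $\rd(\mu_t)$ and $\bar y_{t-1}$ lie within $\Delta/(4Q)$ of $v'$. Likewise, $\rd(\mu_{t+1})$ and $\bar y_t$ lie within $\Delta/(4Q)$ of $v$. This is less than half the mesh of $\GG$, so $(Y_{t-1},Y_t)=(v',v)$. Consequently, for every $t\in\ii{1}{T-1}$ and every payoff $W$,
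\begin{equation}\label{EqDecode}
\one_{\{Y\text{ not admissible}\}}\le\Delta,\qquad|\bar y_t-Y_t|\le\Delta,\qquad|W(\rd(\mu_{t+1}))-W(Y_t)|\le2\Delta.
\end{equation}
Also, $\bar y_{t,i}\le\Delta$ if $(t,i)$ carries a bet. All these inequalities are trivial when $\Delta\ge1$.

\emph{Step 4: proof of} \textbf{ii)}. Fix a bet $(t,i,j,W)$ and a function $\psi$ as in \textbf{(P3)}. Change \eqref{EqBaseline} only at date $t$, by playing $\psi(B,Y^{(t-1)})$ on $G\cap\{I_t=i\}$. This is progressive, because $G$ and $Y^{(t-1)}$ are determined by $\mu^{(t)}$. From \textbf{(Opt)} and \eqref{EqCostFormula},
\[
\EE\big[\one_G\big(\psi(B,Y^{(t-1)})-B_{t,i}\big)W(\rd(\mu_{t+1+j}))\big]\le\frac{2D\varepsilon}{\kappa}.
\]
Since $\EE[\one_GB_{t,i}]=\EE[\one_G\bar y_{t,i}]\le\EE[\one_G\Delta]$, we deduce from \eqref{EqDelta} and \eqref{EqDecode} that
\[
\EE\big[\psi(B,Y^{(t-1)})W(Y_{t+j})\,\big|\,G\big]\le4\,(2D+3\cdot68Q)\frac{\varepsilon}{\kappa}\le\delta.
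\]
Thus $(Y,B)$ satisfies \textbf{(P3)} under $\PP(\cdot\,|\,G)$. Both $G$ and $Y$ are determined by $\mu$, and $\EE[\Delta\,|\,G]\le\delta$. So \textbf{(P1)} and \textbf{(P2)} follow from \eqref{EqDecode} and Jensen's inequality. Finally, by concavity of the entropy, $\Ent(\mu)$ is at least $\PP(G)$ times the entropy of $Y$ under $\PP(\cdot\,|\,G)$.
\end{proof}

\section{An example that needs many flows}\label{SectExample}

We can now state the main result.

\begin{theorem}\label{ThmMain}
Let $S\ge40$, $T\ge20$ and $0\le\varepsilon\le(ST)^{-22}$, and put $L:=\min\{T,\log(1/\varepsilon)\}$. There is a normalized game with at most $S$ states and horizon $T$ such that:
\begin{itemize}
\item[\textbf{i)}] some correlated solution $\rho^*$ satisfies \textbf{\emph{(R1)}} and \textbf{\emph{(R2)}} and has cost at most $1/10$;
\item[\textbf{ii)}] the flow $\mu$ of every $\varepsilon$-solution of cost at most $1/2$ satisfies $\Ent(\mu)\ge10^{-5}\,STL$.
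\end{itemize}
Moreover,
\begin{equation}\label{EqMain}
10^{-5}\,STL\le\log\mathsf M(S,T,\varepsilon)\le3\,STL.
\end{equation}
\end{theorem}

In part \textbf{ii)}, neither \textbf{(R1)} nor \textbf{(R2)} is assumed. We first describe a betting scheme, then study its plays, and finally choose the parameters.

\subsection{The scheme}

Fix integers $d,n\ge1$ and $k\ge2$ with $2n+k+2\le T$, and set
\[
K:=2^k,\qquad\theta:=4n(d+1),\qquad D:=3d+2,\qquad Q:=2dK.
\]
Let $\TT:=(\mathbb Z/K\mathbb Z)^d$, with unit vectors $e_1,\dots,e_d$. For $z\in\TT$ and $l\in\ii{0}{d}$, put
\[
\TT(z,l):=\{v\in\TT: v_i=z_i\text{ for all }i\le l\}.
\]
These sets decrease from $\TT(z,0)=\TT$ to $\TT(z,d)=\{z\}$, by a factor $K$ at each level.

A \emph{colour} is a pair $\chi=(i,c)\in\ii{1}{d}\times\{0,1\}$. If $i\le l$, let $\tau_\chi^l$ be the identity of $\TT$. If $i>l$, let $\tau^l_\chi v:=v+e_i$ when $v_i\equiv c \pmod 2$, and $\tau^l_\chi v:=v-e_i$ otherwise. This map is an involution that preserves each $\TT(z,l)$. We also fix a cyclic Gray code, that is, a bijection $g=(g_1,\dots,g_k):\mathbb Z/K\mathbb Z\to\{0,1\}^k$ under which neighbours differ in exactly one digit.

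\subsubsection*{The board}
A \emph{board} is a triple consisting of a point of $\TT$, a level in $\ii{0}{d}$ and a mode. The mode is $\mgo$, $\mstop$, $\midle$ or a colour. We define a Markov chain $(U_t)$ of boards, starting from $U_0=(0,0,\mgo)$. For $r\in\ii{1}{n}$, \emph{round} $r$ consists of the dates $2r-1$ and $2r$.
\begin{itemize}
\item[-] \emph{Date $2r-1$.} If the mode is $\mgo$, the point is redrawn uniformly from $\TT$. Otherwise the mode becomes $\midle$. Nothing else changes.
\item[-] \emph{Date $2r$.} Let $p:=1/(\theta+d+1)$. A board $(z,0,\mgo)$ is kept with probability $\theta p$, and becomes $(z,l,\mstop)$ with probability $p$ for each $l\in\ii{0}{d}$. A board in mode $\midle$ is kept.
\item[-] \emph{Date $2n+1$.} A board with point $z$ and level $l$ becomes $(v,l,\chi)$, where $v$ is uniform on $\TT(z,l)$ and $\chi$ is an independent uniform colour. We call $\{v,\tau^l_\chi v\}$ the \emph{final pair}. It may be a singleton.
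\item[-] \emph{Later dates.} The board is kept.
\end{itemize}

\subsubsection*{The reference play}
Write a board as a vector of $d+2$ integers in $\ii{0}{Q}$. The first $d+2$ channels are \emph{memory channels}. They show
\[
Y_{t,i}:=\frac12+s_{t,i}\frac{U_{t,i}}{2Q},
\]
where the $s_{t,i}$ are independent fair signs, independent of $U$. The board can be read off $Y_t$, but a single bit drawn with mean $Y_{t,i}$ carries no information on it.

The other $2d$ channels are \emph{working channels}. They show $0$, with one exception. For $s\in\ii{1}{k}$ and $i\in\ii{1}{d}$, the $i$-th working channel shows, at date $2n+1+s$, the average of $g_s(v'_i)$ over the points $v'$ of the final pair. By the choice of $g$, at most one of these $dk$ numbers equals $1/2$, and the others are $0$ or $1$.

Given $Y$, let the $B_{t,i}$ be independent bits with means $Y_{t,i}$. We call $(Y,B)$ the \emph{reference play}. Let $\mathcal A_t$ be the support of $(Y_{t-1},Y_t)$. Since $Y$ is a Markov chain, the admissible paths are exactly those that have positive probability in the reference play.

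For any play, the \emph{label} $V\in\TT$ is the following function of $B$: the digit $g_s(V_i)$ is the bit of $B$ at date $2n+1+s$ in the $i$-th working channel.

\subsubsection*{The bets}
Let $\one_{\mgo}$, $\one_{\mstop,l}$ and $\one_\chi$ be the indicators that a point of $\GG$ encodes a board in mode $\mgo$, in mode $\mstop$ with level $l$, and in mode $\chi$, respectively. For each round $r$, each $l\in\ii{1}{d}$ and each colour $\chi$, we offer the following bets.
\[
\begin{array}{c|c|c|l}
&\text{date}&\text{delay}&\text{unscaled payoff}\\ \hline
\textbf{(B1)}&2r-1&1&\one_{\mgo}-\theta\,\one_{\mstop,0}\\
\textbf{(B2)}&2r-1&1&\one_{\mstop,0}-\one_{\mstop,d}\\
\textbf{(B3)}&2r&0&\one_{\mstop,l}-K\,\one_{\mstop,l-1}\\
\textbf{(B4)}&2r&0&\theta\,\one_{\mstop,0}-\one_{\mgo}\\
\textbf{(B5)}&2n+1&0&\one_\chi-\frac1{2d}
\end{array}
\]
The actual payoffs are these functions divided by $\theta K$. There are at most $2d$ bets at each date, and we assign them to distinct working channels. Those channels show $0$ up to date $2n+1$, so we have defined a betting scheme.

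\subsection{The plays of the scheme}

\begin{proposition}\label{PropReference}
The reference play is a $0$-play.
\end{proposition}

\begin{proof}
Only \textbf{(P3)} needs an argument. Fix $t\le2n+1$. The bits in the working channels are determined by $V$, and these channels show $0$ before date $t$. Given $(U,V)$, the pairs $(Y_{s,i},B_{s,i})$ in the memory channels are independent. For $s<t$ their law depends only on $U_s$, and for $s\ge t$ the bit $B_{s,i}$ is fair. So the conditional law of $(B,Y^{(t-1)})$ given $(U,V)$ depends only on $(U^{(t-1)},V)$. Payoffs are functions of the board. It is therefore enough to show that each bet with date $t$ has non-positive conditional mean given $(U^{(t-1)},V)$.

Given $Y$, the label is uniform on the final pair. Let $z$ and $l$ be the point and level of $U_{2n}$. Since $\tau^l_\chi$ permutes $\TT(z,l)$, the label is uniform on $\TT(z,l)$ given $U^{(2n)}$ and the colour. Hence the colour is independent of $(U^{(2n)},V)$, and \textbf{(B5)} has conditional mean zero.

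For the other bets, we show by backward induction on $r$ that $V$ is uniform on $\TT$ given $U^{(2r)}$, whenever $U_{2r}$ is in mode $\mgo$. This holds for $r=n$, because the level is then $0$. Assume it for some $r\ge1$. Condition on $U^{(2r-1)}$, with $U_{2r-1}=(z,0,\mgo)$. Then
\begin{equation}\label{EqReference}
\begin{split}
\PP\big(U_{2r}=(z,0,\mgo),\,V=v\,\big|\,U^{(2r-1)}\big)&=\theta p\,K^{-d},\\
\PP\big(U_{2r}=(z,l,\mstop),\,V=v\,\big|\,U^{(2r-1)}\big)&=p\,K^{l-d}\,\one_{\{v\in\TT(z,l)\}}.
\end{split}
\end{equation}
So \textbf{(B4)} has conditional mean zero. As $\TT(z,l)\subset\TT(z,l-1)$, the conditional mean of \textbf{(B3)} is non-positive.

Averaging \eqref{EqReference} over the uniform point $z$ gives $\theta pK^{-d}$ in the first line and $pK^{-d}$ in the second, for all $v$ and $l$. So \textbf{(B1)} and \textbf{(B2)} have conditional mean zero. Summing these averages also shows that $V$ is uniform given $U^{(2r-2)}$, which completes the induction. If $U_{2r-2}$ is not in mode $\mgo$, then $U_{2r}$ is in mode $\midle$ and all payoffs of round $r$ vanish.
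\end{proof}

\begin{proposition}\label{PropEntropy}
If $\delta\le(2\cdot10^6\,n^4d^7kK^3)^{-1}$, then every $\delta$-play $(Y,B)$ of the scheme satisfies
\[
\Ent(Y)\ge\tfrac12\,n\,(dk-1).
\]
\end{proposition}

\begin{proof}
Set
\[
\delta_1:=5dk\,\theta K\,\delta,\qquad\delta_2:=17d^2\theta K^2\delta_1,\qquad\delta_3:=3\theta d\,\delta_2.
\]
Then $\delta_3=255\,\theta^3d^4kK^3\delta$. Since $\theta\le8nd$, the hypothesis gives $12n\delta_3\le1$.

\emph{Step 1: the label is uniform on the final pair.} Condition on an admissible value of $Y$, and consider the $dk$ bits that define $V$. Let $V'$ be obtained from $V$ by setting each bit whose channel shows $0$ or $1$ equal to the value shown. Then $V'$ lies in the final pair. If the pair has two points, the one remaining bit decides between them. By a union bound, the distance from the conditional law of $V$ to the uniform law on the final pair is at most the sum of the $dk$ numbers $|\EE[B_{t,i}\,|\,Y]-Y_{t,i}|$.

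We now change the law of $(Y,V)$. Replace every non-admissible value of $Y$ by one fixed admissible path, and then draw $V$ uniformly from the final pair. This does not increase $\Ent(Y)$. By \textbf{(P1)} and \textbf{(P2)}, it moves the law of $(Y,V)$ by at most $(1+dk)\delta$ in total variation. From now on we work with the new law. For each bet, with unscaled payoff $W$, \textbf{(P3)} gives
\begin{equation}\label{EqBets}
\EE\big[\psi(V,Y^{(t-1)})\,W(Y_{t+j})\big]\le\theta K\big(1+2(1+dk)\big)\delta\le\delta_1
\end{equation}
for every function $\psi$ with values in $\{0,1\}$.

\emph{Step 2: the label is nearly uniform on a subtorus.} Let $H:=Y^{(2n)}$. For a value $h$ of $H$, let $z(h)$ and $l(h)$ be the point and level of its last board, and put $\TT(h):=\TT(z(h),l(h))$. Define
\[
\pi(h,v):=\PP(H=h,V=v),\qquad\pi_\chi(h,v):=\PP(H=h,V=v,\text{ the colour is }\chi).
\]
These vanish for $v\notin\TT(h)$. By Step~1, $\pi_\chi(h,\cdot)$ is invariant under $\tau_\chi^{l(h)}$.

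Applied to \textbf{(B5)}, inequality \eqref{EqBets} says that $\sum_{h,v}(\pi_\chi-\pi/(2d))^+\le\delta_1$. The functions $\pi_\chi-\pi/(2d)$ add up to zero over the $2d$ colours. Therefore
\[
\sum_\chi\|2d\,\pi_\chi-\pi\|_1\le8d^2\delta_1.
\]
For $i>l(h)$, the point $v+e_i$ equals $\tau_\chi^{l(h)}v$ for one of the colours $\chi=(i,c)$. Using the invariance of $\pi_\chi$, we find
\[
\sum_h\sum_{i>l(h)}\sum_v|\pi(h,v+e_i)-\pi(h,v)|\le\sum_\chi\sum_{h,v}\big|\pi(h,\tau_\chi^{l(h)}v)-\pi(h,v)\big|\le16d^2\delta_1.
\]
Every translation of $\TT(h)$ is made of fewer than $K$ unit steps in each direction $i>l(h)$. Let $\pi'(h,\cdot)$ be the average of $\pi(h,\cdot)$ over these translations. Then $\|\pi-\pi'\|_1\le16d^2K\delta_1$.

Under $\pi'$, the law of $H$ is unchanged, and $V$ is uniform on $\TT(H)$ given $H$. The bets \textbf{(B1)}--\textbf{(B4)} involve only $(H,V)$. So they satisfy \eqref{EqBets} under $\pi'$, with the bound $\delta_1+\theta K\cdot16d^2K\delta_1\le\delta_2$. We work under $\pi'$ for the rest of the proof.

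\emph{Step 3: the point drawn in each round is nearly uniform.} Fix a round $r$. Now let $h$ range over the values of $Y^{(2r-2)}$, with a single empty value if $r=1$. For $z\in\TT$ and $l\in\ii{0}{d}$, put
\begin{align*}
p_l(h,z)&:=\PP\big(Y^{(2r-2)}=h,\ U_{2r}=(z,l,\mstop)\big),\\
p_*(h,z)&:=\PP\big(Y^{(2r-2)}=h,\ U_{2r}=(z,0,\mgo)\big),
\end{align*}
where $U_{2r}$ is the board encoded by $Y_{2r}$. Let $\bar p_0$ and $\bar p_*$ be the averages of $p_0$ and $p_*$ over $z$, viewed as functions of $(h,z)$. For two functions of $(h,z)$, write $\alpha\preceq\beta$ if $\sum_{h,z}(\alpha-\beta)^+\le\delta_2$. Equivalently, $\sum_A(\alpha-\beta)\le\delta_2$ for every set $A$ of pairs $(h,z)$.

On the event $U_{2r}=(z,l,\mstop)$, the point and level do not change up to date $2n$. So the label is conditionally uniform on $\TT(z,l)$. Given a set $A$, we use the four bets as follows. In the last two, $z$ denotes the point shown at date $2r-1$.
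\begin{itemize}
\item[-] Take \textbf{(B1)} on those histories $h$ where $\bar p_*>\theta\bar p_0$. The expected payoff is $\sum_{h,z}(\bar p_*-\theta\bar p_0)^+$. Hence $\bar p_*\preceq\theta\bar p_0$.
\item[-] Take \textbf{(B2)} when $(h,V)\in A$. After a stop at level $0$ the label is uniform on $\TT$, and after a stop at level $d$ it equals the point drawn. The expected payoff is $\sum_A(\bar p_0-p_d)$. Hence $\bar p_0\preceq p_d$.
\item[-] Take \textbf{(B3)} for level $l$ when $(h,z)\in A$ and $V\in\TT(z,l)$. The condition on $V$ has probability $1$ after a stop at level $l$, and $1/K$ after a stop at level $l-1$. The expected payoff is $\sum_A(p_l-p_{l-1})$. Hence $p_l\preceq p_{l-1}$.
\item[-] Take \textbf{(B4)} when $(h,z)\in A$. This gives $\theta p_0\preceq p_*$.
\end{itemize}
We add the errors along the chain $\bar p_*,\ \theta\bar p_0,\ \theta p_d,\ \dots,\ \theta p_0,\ p_*$. Since $p_*$ and $\bar p_*$ have the same total mass,
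\begin{equation}\label{EqUniform}
\sum_{h,z}(p_*-\bar p_*)^+=\sum_{h,z}(\bar p_*-p_*)^+\le\big(\theta(d+1)+2\big)\delta_2\le\delta_3.
\end{equation}
The relations given by \textbf{(B3)} and \textbf{(B4)} also show that the total mass of $p_l$ is at most $(1+\delta_2)/\theta+l\delta_2$. So the probability of a stop in round $r$ is at most
\begin{equation}\label{EqStop}
\frac{d+1}{\theta}+(d+1)^2\delta_2\le\frac1{4n}+\delta_3.
\end{equation}

\emph{Step 4: the entropy.} Call a pair $(h,z)$ of round $r$ \emph{heavy} if $p_*(h,z)>2\bar p_*(h,z)$. On heavy pairs $p_*\le2(p_*-\bar p_*)$, so by \eqref{EqUniform} their total $p_*$-mass is at most $2\delta_3$. Together with \eqref{EqStop}, this shows that, with probability at least
\[
1-n\Big(\frac1{4n}+3\delta_3\Big)\ge\frac12,
\]
the path has no stop and meets no heavy pair. For such a path $y$, and its pair $(h,z)$ in round $r$,
\[
\PP\big(Y^{(2r)}=y^{(2r)}\big)\le p_*(h,z)\le2\bar p_*(h,z)\le2K^{-d}\,\PP\big(Y^{(2r-2)}=y^{(2r-2)}\big).
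\]
Hence $\PP(H=y^{(2n)})\le(2K^{-d})^n=2^{-n(dk-1)}$. It follows that $\Ent(Y)\ge\Ent(H)\ge\frac12n(dk-1)$.
\end{proof}

\subsection{The choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Note that $L\ge20$. Take
\[
d:=\lfloor S/40\rfloor,\qquad n:=\lfloor T/3\rfloor,\qquad k:=\lfloor L/10\rfloor.
\]
Then $k\ge2$ and $2n+k+2\le T$. Apply Proposition~\ref{PropGame} to the scheme above. The resulting game has $8(3d+2)\le40d\le S$ states. Part \textbf{i)} follows from Proposition~\ref{PropReference}.

An $\varepsilon$-solution of cost at most $1/2$ gives a $\delta$-play with $\delta=10^5D^2Q^2T\varepsilon\le10^7d^4K^2T\varepsilon$. We have $(ST)^{11}\sqrt\varepsilon\le1$ and $K^5\sqrt\varepsilon\le1$. Therefore
\[
2\cdot10^6\,n^4d^7kK^3\,\delta\le2\cdot10^{13}\,d^{11}T^6K^5\varepsilon\le(ST)^{11}K^5\varepsilon\le1,
\]
and Proposition~\ref{PropEntropy} applies. Using $n\ge T/4$, $d\ge S/80$ and $k\ge L/15$, we obtain
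\[
\Ent(\mu)\ge\frac{n(dk-1)}8\ge\frac{ndk}{16}\ge\frac{STL}{76800}.
\]
This proves \textbf{ii)}. Since $1/10+\varepsilon\le1/2$, it also proves the lower bound in \eqref{EqMain}.

Theorem~\ref{ThmFinite} gives $\log\mathsf M(S,T,\varepsilon)\le T\log(2ST\,2^{ST}+2)\le3ST^2$. For $\varepsilon>0$ we have $6ST\le1/\varepsilon$, so Proposition~\ref{PropGrid} gives $\log\mathsf M(S,T,\varepsilon)\le2ST\log(1/\varepsilon)$. The upper bound follows.
\end{proof}

\section{Approximate N-player correlated equilibria}\label{SectN}

We recall the $N$-player game of \cite[Section~3]{BCF}. The initial states are independent with law $\mathfrak m_0$, and each player has her own independent noise. In the dynamics and the costs of player $i$, the measure argument is the empirical measure $\mu_t^{i,N}$ of the states of the other players. The mediator draws recommendations $(\Phi_1,\dots,\Phi_N)$ from a law $\gamma^N$, independently of initial states and noise. This law is an \emph{$\varepsilon$-correlated equilibrium} if no player $i$ can lower her expected cost by more than $\varepsilon$ through a unilateral deviation. A deviation may use $\Phi_i$, private randomization, and the past of her own state and of $\mu^{i,N}$.

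As in Theorem~6.2 of \cite{BCF}, we consider restricted recommendations, that is, $\gamma^N\in\Pm(\Rs^N)$. A \emph{lottery} for $\gamma^N$ is a discrete random variable $\Lambda$, defined jointly with the recommendations, given which $\Phi_1,\dots,\Phi_N$ are independent. They need not be identically distributed. The construction of \cite{BCF} associates with a solution $\rho(d\varphi,dm)=\sigma_m(d\varphi)\rho_2(dm)$ the law
\begin{equation}\label{EqBCF}
\gamma^N:=\int\sigma_m^{\otimes N}\,\rho_2(dm).
\end{equation}
Under \textbf{(R1)}, the flow is a lottery for it. The next result shows that the lower bound on the entropy is not peculiar to this construction.

\begin{theorem}\label{ThmN}
Let $S\ge40$, $T\ge20$ and $N\ge(ST)^{110}$. Consider the game of Theorem~\ref{ThmMain} for $\varepsilon=N^{-1/5}$.
\begin{itemize}
\item[\textbf{i)}] The law \eqref{EqBCF} built from $\rho^*$ is an $\varepsilon_N$-correlated equilibrium with $\varepsilon_N=(T+1)\sqrt{S/(N-1)}\le N^{-1/4}$. Every player has cost at most $1/5$.
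\item[\textbf{ii)}] Let $\gamma^N\in\Pm(\Rs^N)$ be any $N^{-1/4}$-correlated equilibrium in which the average of the players' costs is at most $2/5$. Then every lottery $\Lambda$ for $\gamma^N$ satisfies
\[
\Ent(\Lambda)\ge2\cdot10^{-6}\,ST\min\{T,\log N\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Recommendations are restricted and the dynamics do not depend on the measure. So a deviation by player $i$ does not change $\mu^{i,N}$.

\emph{Proof of} \textbf{i)}. This is the argument of \cite{BCF}, which is short in the present case. By \textbf{(R2)}, we can write $\Phi_j(t,\cdot)=\alpha_t(Z_j,\mu^{(t+1)})$ with independent uniform variables $Z_j$. Then $(\mu^{i,N})^{(t)}$ is a function of $\mu^{(t)}$ and of the variables $Z_j$, initial states and noises of the other players. These variables can serve as a seed in Remark~\ref{RemRandom}. Thus every deviation of player $i$ is a randomized modification in the MFG, with the same states and actions.

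Given $\mu$, the other players' states at date $t$ are i.i.d.\ with law $\mu_t$. Hence $\EE[\dist(\mu_t^{i,N},\mu_t)]\le\frac12\sqrt{S/(N-1)}$. So the costs in the two games differ by at most $\varepsilon_N/2$, both for the obedient and for the deviating player. This proves \textbf{i)}.

\emph{Proof of} \textbf{ii)}. We construct an approximate solution whose flow is a function of $\Lambda$. Take $(\Lambda,\Phi_1,\dots,\Phi_N)$ independent of initial states and noise. Let $I$ be an independent uniform index in $\ii{1}{N}$. For obedient play, put
\[
\bar m_t:=\frac1N\sum_{j=1}^N\PP(X^j_t\in\cdot\,|\,\Lambda).
\]
The states are independent given $\Lambda$, so
\[
\EE\|\mu_t^{I,N}-\bar m_t\|_1\le\sqrt{S/N}+2/N\le2\sqrt{S/N}.
\]
Partition $\mathbb R^{\X}$ by a grid of cubes of side $h:=N^{-1/4}$. Under a uniformly random shift of the grid, two points $m,m'$ fall in different cubes with probability at most $\|m-m'\|_1/h$. We can therefore fix a shift for which the event
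\[
E:=\{\mu_t^{I,N}\text{ and }\bar m_t\text{ lie in different cubes for some }t\}
\]
has probability at most $2(T+1)\sqrt S\,N^{-1/4}$. In each cube that meets $\Pm(\X)$ choose one law, and let $\mathsf r(m)$ be the law chosen in the cube of $m$. Then $\dist(m,\mathsf r(m))\le Sh/2$.

Let $\rho$ be the law of $(\Phi_I,\mu)$, where $\mu_t:=\mathsf r(\bar m_t)$. The initial state and noise of player $I$ are independent of this pair, so we can use them for the representative player. Since $\PP(X_t^I\in\cdot\,|\,\Lambda)=\bar m_t$, condition \textbf{(Con)} holds with error $Sh/2$.

Given a modification $w$, let player $I$ use $w(\Phi_I)$, applied to her own states and to $\mathsf r(\mu^{I,N})$. Outside $E$, her states and actions are those of the representative player who uses $w$ against $\rho$. Her expected cost therefore differs from $J(\rho,w)$ by at most
\[
(T+1)\big(Sh/2+2\PP(E)\big)\le\zeta:=ST^2N^{-1/4}.
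\]
This applies to $w=\iota$ as well. Averaging the equilibrium inequalities over the players, we see that $\rho$ is an $(N^{-1/4}+2\zeta)$-solution of cost at most $2/5+\zeta$.

For $N\ge(ST)^{110}$, we have $N^{-1/4}+2\zeta\le N^{-1/5}\le(ST)^{-22}$ and $2/5+\zeta\le1/2$. Theorem~\ref{ThmMain} gives
\[
\Ent(\Lambda)\ge\Ent(\mu)\ge10^{-5}\,ST\min\{T,\tfrac15\log N\},
\]
which implies the claim.
\end{proof}

\begin{remark}
The game in Theorem~\ref{ThmN} depends on $N$ only through $k$. So a single game serves for all $N\ge\max\{(ST)^{110},2^{5T}\}$, and the lower bound is then of order $ST^2$. This order is attained: apply \eqref{EqBCF} to the solution that Theorem~\ref{ThmFinite} produces from $\rho^*$. The proof of part \textbf{i)} covers that solution too. We make no claim about mediators who recommend progressive strategies.
\end{remark}

\appendix

\section{Reduction to a finite tree}\label{SectAppendix}

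We use the following form of the Carath\'eodory--Tchakaloff theorem; see \cite{BT}. If $g$ is an integrable $\mathbb R^p$-valued function on a probability space and $E$ is a measurable set of full measure, then the integral of $g$ is a convex combination of at most $p+1$ values of $g$ on $E$. The lemma below applies this fact at each node of a tree, in the manner of \cite{BN}.

\begin{lemma}\label{LemTree}
Let $\mu$ be a random flow with deterministic $\mu_0$, and let $E$ be a Borel set of flows with $\PP(\mu\in E)=1$. Let $g:\Pm(\X)^{T+1}\to\mathbb R^p$ be bounded and Borel. Suppose that $\mathcal C_0,\dots,\mathcal C_{T-1}$ are Borel subsets of $\mathbb R^p$ with $\EE[g(\mu)\,|\,\mu^{(t)}]\in\mathcal C_t$ almost surely. Then there is a random flow $\tilde\mu$ that takes at most $(p+1)^T$ values, all in $E$, such that
\[
\EE[g(\tilde\mu)]=\EE[g(\mu)],\qquad\EE[g(\tilde\mu)\,|\,\tilde\mu^{(t)}]\in\mathcal C_t\quad\text{a.s., for all }t\in\ii{0}{T-1}.
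\]
\end{lemma}

\begin{proof}
Let $P_t(h,\cdot)$ be a regular conditional law of $\mu_{t+1}$ given $\mu^{(t)}=h$. Define $g_T:=g$ and
\[
g_t(h):=\int g_{t+1}(h,m)\,P_t(h,dm).
\]
Then $g_t(\mu^{(t)})$ is a version of $\EE[g(\mu)\,|\,\mu^{(t)}]$. Call a complete flow \emph{good} if it lies in $E$. Call a history $h$ up to date $t<T$ \emph{good} if $g_t(h)\in\mathcal C_t$ and $(h,m)$ is good for $P_t(h,\cdot)$-almost every $m$. By backward induction, the good histories form a Borel set of full measure at every date. In particular $\mu_0$ is good.

For a good history $h$ up to date $t<T$, write $g_t(h)$ as a convex combination of the values of $g_{t+1}$ at no more than $p+1$ distinct good extensions of $h$. Starting from $\mu_0$, use the weights of these combinations as the transition probabilities of $\tilde\mu$. The resulting tree has at most $(p+1)^T$ leaves, all in $E$. By backward induction, $\EE[g(\tilde\mu)\,|\,\tilde\mu^{(t)}=h]=g_t(h)$ at every node $h$ of positive probability. Both assertions follow.
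\end{proof}

\end{document}
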